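# When a Linear Fit Gets the Correct Monotonicity Directions for Every Submodular Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magdon-Ismail and Sill proved that the signs of the least squares coefficients reveal the directions in which a target is monotonic, provided the inputs are independent or have a Mahalanobis (elliptical) density. We extend this theorem to every submodular loss, convex or not, and determine exactly for which inputs the extension holds. The losses include those of logistic and quantile regression, the hinge loss, the squared error of a monotone neuron, and the classification error itself. The fit gets the direction of $x_i$ right for all such losses, and all targets monotonic in $x_i$, if and only if one of two conditions holds. Given the other inputs, $x_i$ must be either symmetric about an affine function of them, or distributed as an affine function of them with random coefficients. This result assumes no density and no moments.

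We also find the exact condition for convex losses, and the exact condition under which all local minima have the correct signs. An example shows that the best linear classifier can be wrong when least squares is right. Finally, we give guarantees for approximate minimizers computed from a finite sample.

## 1 Introduction and Background

A learner often knows that a target is monotonic in a variable without knowing whether it increases or decreases. This happens, for instance, when the features of a credit data set have been anonymized [13]. A cheap remedy is to fit a linear model and read the directions from the signs of its weights. The target may be far from linear, so this procedure needs a justification.

Magdon-Ismail and Sill [10] gave one for least squares. They showed that the signs are correct when the inputs are independent (their Theorem 2.1) or have a Mahalanobis density (their Theorem 2.6). They also showed that the signs can be wrong in general, and asked for a larger class of inputs.

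For least squares, the answer is now known from econometrics. With one input, the coefficient is a positively weighted average of slopes of the target (Yitzhaki [17]). With several inputs, the same is true of the coefficient of $x_i$ if the conditional mean of $x_i$ is affine in the other inputs, and this condition cannot be dropped. Versions of this result appear in Angrist and Krueger [1], Blandhol et al. [4], Kolesár and Plagborg-Møller [6], and Kunievsky [7].

Those arguments rest on the closed form of the least squares solution. Linear classifiers are usually trained with other losses, for which less is known. Owen and Roediger [11] determine the sign of the slope in binary regression with one input and a log-concave link. Li and Duan [8] treat general convex losses, but their target depends on the inputs only through one linear combination. We know of no earlier result covering arbitrary monotonic targets and general losses in several dimensions. The present paper supplies one, together with its converse.

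### 1.1 Preliminary Definitions and Results

The input $\mathbf x\in\mathbb R^d$ is a random vector, and $\hat{\mathbf x}=(1,\mathbf x)$. Our only standing assumption is that no affine hyperplane contains $\mathbf x$ almost surely. The label is $y=f(\mathbf x,\xi)$, where $f$ is Borel and the noise $\xi$ is independent of $\mathbf x$. This covers independent additive noise. It also covers flipping a $\pm1$ target $f_0$ with probability $p<\frac12$: take $y=\operatorname{sign}((1-2p)f_0(\mathbf x)-\xi)$ with $\xi$ uniform on $[-1,1]$. We set $\operatorname{sign}(0)=1$.

When an index $i$ is fixed, we write $t=x_i$, $\mathbf z=\mathbf x_{-i}$ and $\hat{\mathbf z}=(1,\mathbf z)$. We let $t'$ be a second draw from the conditional law of $t$ given $\mathbf z$, conditionally independent of $(t,\xi)$, and put $y'=f(t',\mathbf z,\xi)$.

**Definition 1.1** *The label is* monotonic in $x_i$ with direction $m_i\in\{\pm1\}$ *if $m_if$ is nondecreasing in $x_i$ for all values of its other arguments. The variable $x_i$ is* relevant *if $P[y\ne y']>0$.*

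**Definition 1.2** *A* submodular loss *is a function $\ell(u,y)$ on $\mathbb R^2$, Borel in the prediction $u$ and continuous in $y$, such that*
$$\ell(u,y)+\ell(u',y')\le \ell(u,y')+\ell(u',y)\qquad\text{whenever } u<u',\ y<y'. \tag{1}$$
*It is* strict *if the inequality is always strict.*

Condition (1) says that the larger prediction is better spent on the larger label. It holds for $\rho(s(u)-y)$ whenever $\rho$ is convex and $s$ is nondecreasing. This gives the squared, quantile and Huber losses, and sigmoid or ReLU neurons. For $\pm1$ labels, it holds for every margin loss $\lambda(yu)$ with $\lambda$ nonincreasing, once the loss is extended affinely in $y$. It also holds for the classification error $\frac12(1-y\operatorname{sign}u)$.

A *problem* consists of a submodular loss and a label that satisfy the following integrability condition. There are Borel functions $\alpha,\beta\ge0$ with $|\ell(u,y)|\le\alpha(u)+\beta(y)$ for all $u$ and all $y$ in the range of $f$, such that $E\beta(y)<\infty$ and $E\alpha(\mathbf w^T\hat{\mathbf x})<\infty$ for every $\mathbf w=(w_0,\dots,w_d)$. A *linear fit* is a minimizer of the error
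$$\mathcal E(\mathbf w)=E\,\ell(\mathbf w^T\hat{\mathbf x},y).$$

A problem is *convex* if $\ell(\cdot,y)$ is convex for all $y$ in the range of $f$. It is *smooth* if $\partial_u\ell$ is continuously differentiable, $\partial_y\partial_u\ell<0$, and the variables
$$\|\mathbf x\|,\qquad \partial_u\ell(0,y),\qquad \|\hat{\mathbf x}\|\sup_u|\partial_u^2\ell(u,y)|$$
are square integrable. In a smooth problem the loss is strict, and $\mathcal E$ can be differentiated twice under the expectation. Least squares and logistic regression are smooth when $\mathbf x$ and $y$ are square integrable.

We will meet four conditions on the inputs. The symbol $\overset d=$ denotes equality in law.

**Definition 1.3** *The index $i$ satisfies*

- **(S)**, symmetry, *if $(\mathbf z,\,2\mathbf b^T\hat{\mathbf z}-t)\overset d=(\mathbf z,t)$ for some vector $\mathbf b$;*
- **(R)**, random coefficients, *if $(\mathbf z,\,\mathbf C^T\hat{\mathbf z})\overset d=(\mathbf z,t)$ for some random vector $\mathbf C$ independent of $\mathbf z$;*
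- **(L)**, linear mean, *if $E\|\mathbf x\|<\infty$ and $E[t\mid\mathbf z]=\mathbf b^T\hat{\mathbf z}$ for some $\mathbf b$;*
- **(P)**, Pearson type, *if $E\|\mathbf x\|^2<\infty$ and, for some $\mathbf b$ and some positive semidefinite matrix $\mathbf Q$,*
$$E[(t-\mathbf b^T\hat{\mathbf z})\,g(\mathbf x)]=E[\hat{\mathbf x}^T\mathbf Q\hat{\mathbf x}\;\partial_tg(\mathbf x)]\qquad\text{for all } g\in C_c^\infty(\mathbb R^d). \tag{2}$$

Independent inputs satisfy (R), and Mahalanobis densities satisfy (S). Equation (2) is a conditional form of Stein's identity [14], with the quadratic factor that characterizes the Pearson distributions [5]. Appendix A gives more examples.

We will need two elementary facts.

**Lemma 1.4** *There is $c>0$ such that, for every random vector $\mathbf W$ independent of $\mathbf x$ and every $M>0$,*
$$P[|\mathbf W^T\hat{\mathbf x}|\ge cM]\ge c\,P[\|\mathbf W\|\ge M].$$
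*In particular, a family of such vectors is tight if the variables $\mathbf W^T\hat{\mathbf x}$ are tight.*

*Proof:* The function $\mathbf v\mapsto E\min(1,|\mathbf v^T\hat{\mathbf x}|)$ is continuous and positive on the unit sphere. Call its minimum $2c$. Then $P[|\mathbf v^T\hat{\mathbf x}|\ge c]\ge c$ for every unit vector $\mathbf v$. Now condition on $\mathbf W$. ■

If $E\|\mathbf x\|<\infty$, the lemma shows that the vector $\mathbf C$ in (R) is integrable. Hence, for integrable inputs, each of (S) and (R) implies (L).

**Lemma 1.5** *Let $Z_n$ be a sum of $n$ i.i.d. real variables that are not almost surely zero. Then $P[|Z_n|\le M]\to0$ for every $M$.*

*Proof:* This is clear if the summands are constant. Otherwise the Kolmogorov–Rogozin inequality [12, Chapter 2] bounds the probability of any interval of fixed length by $O(n^{-1/2})$. ■

### 1.2 Contribution

We determine when the sign of $w_i$ can be trusted for every label monotonic in $x_i$.

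| What must have the correct sign | Exact condition on $x_i$ | Result |
|---|---|---|
| Global minima, all submodular losses | (S) or (R) | Theorem 2.1 |
| Global minima, convex submodular losses | (L) | Theorem 2.10 |
| All local minima, smooth problems | (P) | Theorem 2.11 |

The last two equivalences are for square integrable inputs. The first, which is our main result, holds for arbitrary inputs. With the squared loss it recovers the sign theorems of [10], without the differentiability and growth assumptions made there in the Mahalanobis case. It also applies to dependent, skewed inputs such as the Dirichlet distributions. Its converse shows that independence and ellipticity are instances of two mechanisms, and that there is no third.

The least squares case of the second row is the known result described above. That condition does not suffice for nonconvex losses, even for the classification error with a noiseless target that increases in every variable (Proposition 2.9).

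The converses in the first and third rows use a loss adapted to the input distribution, and a label that need not be monotonic in the other variables. We obtain a converse with labels monotonic in *all* variables for convex losses, and in the first row for finitely supported inputs.

Several tools are borrowed. Lemma 2.2 is a form of the rearrangement inequality of Lorentz [9]. Lemma 2.3 adapts Vervaat's analysis of the equation $X\overset d=AX+B$ [16] to a family of conditional laws. The separation argument in Lemma 2.7 follows the pattern of Blackwell's comparison of experiments [3]. The use of Jensen's inequality for convex losses follows Li and Duan [8].

### 1.3 Paper Outline

Section 2 proves the main theorem and then treats convex losses and local minima. Section 3 concerns finite samples, and Section 4 lists open questions.

## 2 Exact Conditions for the Correct Monotonicity Directions

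Replacing $x_i$ by $-x_i$ preserves the conditions in Definition 1.3. In proofs of sufficiency we therefore take all directions to be $+1$. Random weight vectors are always independent of $(\mathbf x,t',\xi)$, and $\mathbf e_0,\dots,\mathbf e_d$ is the standard basis of $\mathbb R^{d+1}$.

### 2.1 Symmetric and Random-Coefficient Inputs

**Theorem 2.1 (All submodular losses.)**

*(i) Suppose that every index in a set $I$ satisfies (S) or (R), and fix signs $m_i$, $i\in I$. For every $\mathbf w$ there is a random vector $\mathbf W$, with $m_iW_i\ge0$ for all $i\in I$, such that*
$$E\,\mathcal E(\mathbf W)\le\mathcal E(\mathbf w)$$
*in every problem whose label is monotonic in each $x_i$, $i\in I$, with direction $m_i$. Thus imposing the correct signs never raises $\inf\mathcal E$. If a linear fit exists, then some linear fit has $m_iw_i\ge0$ for all $i\in I$.*

*(ii) In such a problem, let $x_i$ be relevant, with $i\in I$. If the loss is strict, every linear fit has $m_iw_i\ge0$. If the problem is smooth, every linear fit has $m_iw_i>0$.*

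*(iii) Conversely, suppose that $i$ satisfies neither (S) nor (R). Then there is a problem whose label is strictly increasing in $x_i$ and for which*
$$\inf_{\mathbf w}\mathcal E(\mathbf w)<\inf_{w_i\ge0}\mathcal E(\mathbf w). \tag{3}$$
*The loss can be chosen strict and $C^\infty$, and the label bounded. The label can also be chosen noiseless if $\mathbf z$ has no atoms. If $\mathbf x$ has finite support, (3) also holds for some continuous loss and a noiseless label that is strictly increasing in every variable.*

The vector $\mathbf W$ in (i) depends on neither the loss nor the target. We build it by replacing $x_i$, inside the predictor, with a random affine substitute that has the same conditional law and does not increase with $x_i$. The first three lemmas develop this idea.

**Lemma 2.2 (Exchange.)** *Consider a problem whose label is nondecreasing in $t$. Let $U=u(t,\mathbf z,\omega)$ and $U'=u(t',\mathbf z,\omega)$, where $\omega$ is independent of $(\mathbf x,t',\xi)$ and $E\alpha(U)<\infty$. If $u$ is nondecreasing in $t$, then $E\ell(U,y)\le E\ell(U',y)$. If $u$ is strictly decreasing in $t$, the reverse inequality holds, and it is strict when the loss is strict and $x_i$ is relevant.*

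*Proof:* Exchanging $t$ and $t'$ preserves the joint law, so
$$2\big(E\ell(U,y)-E\ell(U',y)\big)=E\big[\ell(U,y)+\ell(U',y')-\ell(U',y)-\ell(U,y')\big].$$
By (1), the integrand is nonpositive in the first case and nonnegative in the second. In the second case $y\ne y'$ forces $U\ne U'$, so a strict loss makes the integrand positive on $\{y\ne y'\}$. ■

**Lemma 2.3 (Dichotomy.)** *The index $i$ satisfies (S) or (R) if and only if there is a random pair $(A,\mathbf B)$, independent of $\mathbf x$, such that*
$$A\le0,\qquad(\mathbf z,\;At+\mathbf B^T\hat{\mathbf z})\overset d=(\mathbf z,t). \tag{4}$$
*In that case $P[t\ne t']>0$.*

*Proof:* Under (S) take $(A,\mathbf B)=(-1,2\mathbf b)$. Under (R) take $A=0$ and let $\mathbf B$ be an independent copy of $\mathbf C$.

Conversely, assume (4) and let $(A_n,\mathbf B_n)$ be independent copies of $(A,\mathbf B)$. Put $t_0=t$ and $t_n=A_nt_{n-1}+\mathbf B_n^T\hat{\mathbf z}$. By induction,
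$$(\mathbf z,t_n)\overset d=(\mathbf z,t),\qquad t_n=\Pi_nt+\mathbf S_n^T\hat{\mathbf z},$$
where $\Pi_n=A_1\cdots A_n$, $\mathbf S_0=\mathbf 0$ and $\mathbf S_n=A_n\mathbf S_{n-1}+\mathbf B_n$. By Lemma 1.4, the sequence $(\Pi_n,\mathbf S_n)$ is tight. There are two cases.

Suppose that $A=-1$ almost surely. Then $\mathbf S_{2n}=\sum_{k\le n}(\mathbf B_{2k}-\mathbf B_{2k-1})$. Tightness and Lemma 1.5, applied to each coordinate, force $\mathbf B_2=\mathbf B_1$ almost surely. So $\mathbf B$ is constant, and (4) is (S).

Otherwise $P[|A|\ne1]>0$. We claim that $\Pi_n\to0$ in probability. This is clear if $P[A=0]>0$. If $P[A=0]=0$, Lemma 1.5 applied to $\log|\Pi_n|$ gives $P[\epsilon\le|\Pi_n|\le M]\to0$ for all $0<\epsilon<M$, and tightness proves the claim. Along a subsequence, $\mathbf S_n$ converges in law to some $\mathbf C$, which we take independent of $\mathbf x$. Then $(\mathbf z,t_n)$ converges in law to $(\mathbf z,\mathbf C^T\hat{\mathbf z})$, which gives (R).

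Finally, if $t=t'$ almost surely, then $t$ is a function of $\mathbf z$, and (4) gives $At+\mathbf B^T\hat{\mathbf z}=t$ almost surely. By Fubini's theorem, this holds almost surely for some fixed value of $(A,\mathbf B)$ with $A\le0$. That places $\mathbf x$ in a hyperplane, a contradiction. ■

Given (4), define the random linear map $T_i$ on weight vectors by
$$(T_i\mathbf w)^T\hat{\mathbf x}=\mathbf w^T\hat{\mathbf x}+w_i(At+\mathbf B^T\hat{\mathbf z}-t).$$
Thus $(T_i\mathbf w)_i=Aw_i$. For fixed $\mathbf w$, we write $U(s)$ for the value of $\mathbf w^T\hat{\mathbf x}$ when $t$ is replaced by $s$.

**Lemma 2.4 (Correcting one sign.)** *Assume (4), and let $w_i<0$. Then $(T_i\mathbf w)^T\hat{\mathbf x}\overset d=\mathbf w^T\hat{\mathbf x}$. In every problem whose label is nondecreasing in $t$, we have $E\mathcal E(T_i\mathbf w)\le\mathcal E(\mathbf w)$. The inequality is strict if the loss is strict and $x_i$ is relevant.*

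*Proof:* The equality in law follows from (4). For the inequality,
$$\begin{aligned}
E\,\mathcal E(T_i\mathbf w)&=E\,\ell\big(U(At+\mathbf B^T\hat{\mathbf z}),y\big)\\
&\overset{(a)}\le E\,\ell\big(U(At'+\mathbf B^T\hat{\mathbf z}),y\big)\\
&\overset{(b)}=E\,\ell\big(U(t'),y\big)\\
&\overset{(c)}\le\mathcal E(\mathbf w).
\end{aligned}$$
Step (a) is the first case of Lemma 2.2, because $w_iA\ge0$. Step (b) holds because, by (4), $At'+\mathbf B^T\hat{\mathbf z}$ and $t'$ have the same conditional law given $(\mathbf x,\xi)$. Step (c) and its strictness are the second case of Lemma 2.2. ■

Correcting one sign may spoil another. We will correct all of them together by a compactness argument, which requires the next lemma because the loss may be discontinuous.

**Lemma 2.5** *Suppose that $\mathbf W_n\to\mathbf W$ in law and $\mathbf W_n^T\hat{\mathbf x}\overset d=\mathbf w^T\hat{\mathbf x}$ for all $n$. Then $\mathbf W^T\hat{\mathbf x}\overset d=\mathbf w^T\hat{\mathbf x}$, and $E\mathcal E(\mathbf W_n)\to E\mathcal E(\mathbf W)$ in every problem.*

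*Proof:* By independence, $(\mathbf W_n^T\hat{\mathbf x},y)\to(\mathbf W^T\hat{\mathbf x},y)$ in law. This gives the first claim.

Put $U=\mathbf w^T\hat{\mathbf x}$. The map $u\mapsto\ell(u,\cdot)$ is Borel into the Polish space $C(\mathbb R)$ with locally uniform convergence. By Lusin's theorem, it is continuous on a compact set $\Lambda$ with $P[U\notin\Lambda]\le\epsilon$. So $\ell$ is continuous on $\Lambda\times\mathbb R$. Truncate its values there to $[-M,M]$, and extend the result to a continuous function $\tilde\ell:\mathbb R^2\to[-M,M]$. For any $\tilde U\overset d=U$, however it is coupled with $y$,
$$E|\ell(\tilde U,y)-\tilde\ell(\tilde U,y)|\le E(\alpha(U)-M/2)_++E(\beta(y)-M/2)_++2M\epsilon .$$
The right side can be made arbitrarily small by choosing $M$ and then $\epsilon$. The expectations of $\tilde\ell$ converge, so those of $\ell$ do too. ■

The next lemma excludes zero weights.

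**Lemma 2.6** *Assume (L), and consider a smooth problem whose label is nondecreasing in $t$. Put $\psi(s)=\partial_u\ell(U(s),f(s,\mathbf z,\xi))$. If $\nabla\mathcal E(\mathbf w)=\mathbf 0$, then*
$$E\big[(t'-t)(\psi(t')-\psi(t))\big]=0. \tag{5}$$
*If, in addition, $x_i$ is relevant, then $w_i\ne0$.*

*Proof:* The variable $\psi(t)$ is square integrable, and $\nabla\mathcal E(\mathbf w)=E[\psi(t)\hat{\mathbf x}]$. Hence
$$0=E[(t-\mathbf b^T\hat{\mathbf z})\psi(t)]=E[(t-t')\psi(t)].$$
Exchanging $t$ and $t'$ and adding gives (5). If $w_i=0$, then $U(s)$ does not depend on $s$. Since $\partial_y\partial_u\ell<0$, the integrand in (5) is then nonpositive, and it is negative on $\{y\ne y'\}$. So $x_i$ is not relevant. ■

The remaining two lemmas serve the converse. A *test function* is a function $\phi(\mathbf z,u)=\int_u^\infty g(s,\mathbf z)\,ds$ with $g\in C_c^\infty(\mathbb R^d)$. Every $C_c^\infty$ function is of this form. Put
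$$F_\phi(\mathbf w)=E\,\phi(\mathbf z,\mathbf w^T\hat{\mathbf x}).$$

**Lemma 2.7 (Separation.)** *Let $V\subseteq\mathbb R^{d+1}$ be closed and nonempty. Either some random $\mathbf W\in V$ satisfies $(\mathbf z,\mathbf W^T\hat{\mathbf x})\overset d=(\mathbf z,-t)$, or some $\phi\in C_c^\infty(\mathbb R^d)$ satisfies $F_\phi(-\mathbf e_i)<\inf_VF_\phi$.*

*Proof:* Suppose that there is no such $\phi$. Let $\phi_1,\phi_2,\ldots\in C_c^\infty$ be uniformly dense in the continuous functions vanishing at infinity. For each $n$, the point $(F_{\phi_k}(-\mathbf e_i))_{k\le n}$ lies in the closed convex hull of
$$\{(F_{\phi_k}(\mathbf w))_{k\le n}:\mathbf w\in V\}.$$
Otherwise a separating hyperplane in $\mathbb R^n$ would give a linear combination $\phi$ of the excluded kind. So there is a finitely supported random vector $\mathbf W_n\in V$ with
$$|E\phi_k(\mathbf z,\mathbf W_n^T\hat{\mathbf x})-E\phi_k(\mathbf z,-t)|\le1/n\qquad(k\le n).$$
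The laws of $(\mathbf z,\mathbf W_n^T\hat{\mathbf x})$ therefore converge vaguely to that of $(\mathbf z,-t)$. They converge weakly as well, because the limit is a probability measure. By Lemma 1.4 the $\mathbf W_n$ are tight, and any subsequential limit is the required $\mathbf W$. ■

**Lemma 2.8 (Realization.)** *For every test function $\phi$ and every $\epsilon>0$, there is a problem with*
$$\sup_{\mathbf w}|\mathcal E(\mathbf w)-F_\phi(\mathbf w)|\le\epsilon$$
*whose loss is strict and $C^\infty$, and whose label is bounded and strictly increasing in $t$. The problem is smooth if $E\|\mathbf x\|^2<\infty$. The label can be chosen noiseless if $\mathbf z$ has no atoms.*

*Proof:* The function $\phi$ is Lipschitz in $\mathbf z$, uniformly in $u$, and vanishes for large $\|\mathbf z\|$. So there are points $\mathbf z_1,\dots,\mathbf z_n$ and a Borel index $J=J(\mathbf z)\in\{1,\dots,n\}$ with $|\phi(\mathbf z,u)-\phi(\mathbf z_J,u)|\le\epsilon/3$ everywhere.

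Let $\chi$ be a $C^\infty$ function that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Define
$$\ell(u,y)=\sum_{j=1}^n\big(\chi(y-j)+\chi(y+j)\big)\phi(\mathbf z_j,u)-Ky\tanh u .$$
Since $\partial_u\phi$ has compact support, we have $\partial_y\partial_u\ell<0$ everywhere once $K>0$ is large. Let $\xi$ be a fair random sign, put $\delta=\min(\frac14,\frac{\epsilon}{3K})$, and take the label $y=\xi J+\delta\tanh t$. With $U=\mathbf w^T\hat{\mathbf x}$,
$$\ell(U,y)=\phi(\mathbf z_J,U)-K\delta\tanh t\,\tanh U-K\xi J\tanh U. \tag{6}$$
The last term has mean zero, so $|\mathcal E-F_\phi|\le2\epsilon/3$. The loss and its first two $u$-derivatives are bounded on the range of the label. This gives the integrability and smoothness claims.

If $\mathbf z$ has no atoms, there is an orthonormal sequence of $\pm1$-valued functions $\xi_k(\mathbf z)$. The functions $\tanh(\mathbf w^T\hat{\mathbf x})$ form a bounded VC-subgraph class, and such a class is totally bounded in $L^2$ [15, Section 2.6]. The same is true after multiplication by $J$. An orthonormal sequence tends weakly to zero, uniformly on totally bounded sets. So we may replace $\xi$ by $\xi_k(\mathbf z)$ for large $k$, and the last term of (6) then has mean at most $\epsilon/3$ in absolute value for every $\mathbf w$. ■

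We can now prove the main theorem.

*Proof:* **(Theorem 2.1.)** (i) Let $\mathcal D$ be the set of laws of random vectors $\mathbf W$ such that $\mathbf W^T\hat{\mathbf x}\overset d=\mathbf w^T\hat{\mathbf x}$ and $E\mathcal E(\mathbf W)\le\mathcal E(\mathbf w)$ in all the problems under consideration. It contains the point mass at $\mathbf w$. It is tight by Lemma 1.4 and weakly closed by Lemma 2.5, so it is compact.

Let $\mathcal E_0$ be the error in the auxiliary problem with loss $-y\tanh u$ and label $\tanh(\sum_{i\in I}x_i)$. This loss is strict, and each $x_i$, $i\in I$, is relevant by the last claim of Lemma 2.3. Since $\mathcal E_0$ is bounded and continuous, some law in $\mathcal D$ minimizes $E\mathcal E_0(\mathbf W)$. Let $\mathbf W$ have this law.

Suppose that $P[W_i<0]>0$ for some $i\in I$. On this event replace $\mathbf W$ by $T_i\mathbf W$, with $T_i$ independent of $\mathbf W$. Apply Lemma 2.4 conditionally on $\mathbf W$. It shows that the new law lies in $\mathcal D$ and has a strictly smaller value of $E\mathcal E_0$, a contradiction. Hence $W_i\ge0$ almost surely for every $i\in I$. In any given problem, some such value of $\mathbf W$ has error at most $\mathcal E(\mathbf w)$, and the remaining claims follow.

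(ii) For a strict loss, Lemma 2.4 shows that no $\mathbf w$ with $w_i<0$ is a minimizer. In a smooth problem (L) holds and minimizers are stationary, so Lemma 2.6 also excludes $w_i=0$.

(iii) Apply Lemma 2.7 to $V=\{w_i\ge0\}$. Its first alternative would give (4) with $A=-W_i$, which Lemma 2.3 rules out. So there are $\phi\in C_c^\infty$ and $\gamma>0$ with
$$F_\phi(\mathbf w)\ge F_\phi(-\mathbf e_i)+\gamma\qquad\text{whenever } w_i\ge0. \tag{7}$$
Lemma 2.8 with $\epsilon=\gamma/3$ gives (3).

It remains to treat finite support. Choose $M\ge1$ so that $|t|\le M$ almost surely and $\phi(\mathbf z,u)=0$ for $|u|\ge M$. Choose a vector $\mathbf c$ with positive entries whose inner products with the possible values of $\mathbf z$ are distinct. After scaling $\mathbf c$ and ordering these values as $\mathbf z_1,\dots,\mathbf z_n$, the numbers $a_j=\mathbf c^T\mathbf z_j$ satisfy $a_{j+1}-a_j>2M$. With $K=\sup|\partial_u\phi|$, put
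$$\ell_j(u)=\phi(\mathbf z_j,u-a_j)+K(|u-a_j|-M)_+ .$$
All slopes of $\ell_j$ lie in $[-K,K]$. At almost every $u$, either $\ell_j'(u)=K$ or $\ell_{j+1}'(u)=-K$. Hence $\ell_j-\ell_{j+1}$ is nondecreasing.

Set $\ell(u,y)=\ell_j(u)$ for $|y-a_j|\le1$. Interpolate linearly in $y$ between these intervals, and keep $\ell$ constant in $y$ beyond the extreme ones. This loss is continuous and submodular. Take the label $y=\mathbf c^T\mathbf z+t/M$. The predictor $\mathbf c^T\mathbf z-t$ has error $F_\phi(-\mathbf e_i)$. If $w_i\ge0$, then (7) gives
$$\mathcal E(\mathbf w)\ge E\phi(\mathbf z,\mathbf w^T\hat{\mathbf x}-\mathbf c^T\mathbf z)\ge F_\phi(-\mathbf e_i)+\gamma.\qquad■$$

The classification error is not a strict loss. Nevertheless, suppose that the label is $\pm1$, that $x_i$ is relevant, and that the conditional law of $t$ is almost surely unbounded in both directions. Then with positive probability both $y\ne y'$ and $\operatorname{sign}U(t)\ne\operatorname{sign}U(t')$, so step (c) of Lemma 2.4 is strict. For Gaussian inputs, for example, *every* optimal linear classifier has $m_iw_i\ge0$ for each relevant monotonic variable.

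#### 2.1.1 A Counterexample for Linear Conditional Means

The failure in Theorem 2.1(iii) is not confined to specially built losses.

**Proposition 2.9** *There are inputs in $\mathbb R^3$ and a noiseless $\pm1$ target, nondecreasing in every variable, with the following properties. Every index satisfies (L), and all three least squares slopes are positive. Yet every optimal linear classifier has a negative slope.*

*Proof:* Let $\mathbf z$ be uniform on $\{-1,0,1\}^2$. Independently, let $\zeta=1$ with probability $19/20$ and $\zeta=-19$ otherwise. Put $t=\zeta$ if $\mathbf z=\mathbf 0$, and $t=-\zeta$ otherwise. Let $\mathbf x=(z_1,z_2,t)$, and let $y=+1$ exactly when $z_1\ge1$, $z_2\ge1$ or $t\ge2$.

Each variable has conditional mean zero given the others. For $t$ this holds because $E\zeta=0$, and for $z_1$ and $z_2$ it holds by symmetry. All three variables are relevant, so the least squares slopes are positive by Theorem 2.10 below.

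The classifier $\operatorname{sign}(z_1+z_2-t/2)$ is correct whenever $\zeta=1$, so its error is at most $1/20$. Now consider the points $(1,-1,-1)$, $(-1,1,-1)$ and $(0,0,1)$. Their labels are $+1,+1,-1$, and each has probability $19/180$. An affine function with $w_3\ge0$ that is nonnegative at the first two points is nonnegative at their midpoint $(0,0,-1)$, and hence at the third point. So every classifier with $w_3\ge0$ has error at least $19/180>1/10$. ■

### 2.2 Convex Losses

For a convex loss, the random substitute for $x_i$ can be replaced by a conditional mean. All convex submodular losses therefore work wherever least squares does, and no regular one works on a larger class of inputs.

**Theorem 2.10 (Convex losses.)**

*(i) If every index in $I$ satisfies (L), then parts (i) and (ii) of Theorem 2.1 hold for all convex problems, with a nonrandom $\mathbf W$.*

*(ii) Suppose that $E\|\mathbf x\|^2<\infty$ and that (L) fails for $i$. Let $\ell$ be any submodular loss such that $\ell(\cdot,\pm1)$ have bounded, continuous, positive second derivatives, and $\partial_u\ell(u_0,1)<0<\partial_u\ell(u_0,-1)$ for some $u_0$. Then there is a $\pm1$ label, monotonic in every variable and with $P[y=1\mid\mathbf x]$ strictly increasing in $x_i$, whose unique linear fit has $w_i<0$.*

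*Proof:* (i) Define $P_i\mathbf w$ by $(P_i\mathbf w)^T\hat{\mathbf x}=E[\mathbf w^T\hat{\mathbf x}\mid\mathbf z]$, which is possible by (L). Then $(P_i\mathbf w)_i=0$. If $w_i<0$, Jensen's inequality conditional on $(\mathbf x,\xi)$ and Lemma 2.2 give
$$\mathcal E(P_i\mathbf w)\le E\ell(U(t'),y)\le\mathcal E(\mathbf w). \tag{8}$$
The second inequality is strict if the loss is strict and $x_i$ is relevant. Together with Lemma 2.6, this proves the analogue of Theorem 2.1(ii).

Let $\mathcal D$ be the set of $\mathbf v$ with $\mathcal E(\mathbf v)\le\mathcal E(\mathbf w)$ in all the convex problems under consideration. It is closed, because finite convex functions are continuous. The function $\Phi(\mathbf v)=E\sqrt{1+(\mathbf v^T\hat{\mathbf x})^2}$ is continuous and, by Lemma 1.4, tends to infinity with $\|\mathbf v\|$. Let $\mathbf v$ minimize it on $\mathcal D$.

If $v_i<0$ for some $i\in I$, then $P_i\mathbf v\in\mathcal D$ by (8). Also $\Phi(P_i\mathbf v)<\Phi(\mathbf v)$ by strict convexity, since $t-\mathbf b^T\hat{\mathbf z}$ is not almost surely zero. This contradiction shows that $\mathbf W=\mathbf v$ works.

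(ii) Let $\hat{\boldsymbol\Sigma}=E[\hat{\mathbf x}\hat{\mathbf x}^T]$, and let $r$ be the least squares residual of $t$ on $\hat{\mathbf z}$. For bounded $g$, component $i$ of $\hat{\boldsymbol\Sigma}^{-1}E[g\hat{\mathbf x}]$ equals $E[rg]/E[r^2]$.

Since (L) fails, the signed measure $E[r\,\mathbf 1\{\mathbf z\in\cdot\}]$ is nonzero. It is therefore nonzero on some orthant $\{\mathbf z\ge\mathbf a\}$. Choose $s=\pm1$ with $sE[r\,\mathbf 1\{\mathbf z\ge\mathbf a\}]<0$. For small $\epsilon>0$, the bounded function
$$g=s\,\mathbf 1\{\mathbf z\ge\mathbf a\}+\epsilon\tanh\Big(t+s\sum_jz_j\Big)$$
satisfies $E[rg]<0$. It is monotonic in every variable and strictly increasing in $t$.

Choose $p\in(0,1)$ with $p\,\partial_u\ell(u_0,1)+(1-p)\,\partial_u\ell(u_0,-1)=0$. Let $y=\operatorname{sign}(p+\delta g(\mathbf x)-\xi)$, with $\xi$ uniform on $[0,1]$. For small $|\delta|$, the gradient $\nabla\mathcal E$ is continuously differentiable in $(\mathbf w,\delta)$, and it vanishes at $(u_0\mathbf e_0,0)$. At that point its derivative in $\mathbf w$ is $h\hat{\boldsymbol\Sigma}$ for some $h>0$. Its derivative in $\delta$ is $-\kappa E[g\hat{\mathbf x}]$, where $\kappa=\partial_u\ell(u_0,-1)-\partial_u\ell(u_0,1)>0$. The implicit function theorem gives a stationary point
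$$\mathbf w(\delta)=u_0\mathbf e_0+\delta\,\frac\kappa h\,\hat{\boldsymbol\Sigma}^{-1}E[g\hat{\mathbf x}]+o(\delta).$$
By strict convexity, this is the unique linear fit. Its component $i$ is negative for small $\delta>0$. ■

### 2.3 Local Minima

With a nonconvex loss, an optimizer may find only a local minimum. We now determine when that is enough.

**Theorem 2.11 (Local minima.)** *Let $E\|\mathbf x\|^2<\infty$.*

*(i) Suppose that $i$ satisfies (P). Consider a smooth problem in which $x_i$ is relevant and the label is monotonic in $x_i$ with direction $m_i$. Every stationary point $\mathbf w$ of $\mathcal E$ satisfies*
$$m_iw_i\operatorname{tr}\big(\mathbf Q\,\nabla^2\mathcal E(\mathbf w)\big)>0 .$$
*In particular, $m_iw_i>0$ at every local minimum.*

*(ii) If (P) fails for $i$, there is a smooth problem whose label is strictly increasing in $x_i$ and whose error has a local minimum with $w_i<0$.*

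*Proof:* Write $q=\hat{\mathbf x}^T\mathbf Q\hat{\mathbf x}$ for a positive semidefinite $\mathbf Q$. We first note that an identity
$$E[(\mathbf v^T\hat{\mathbf x})\,g]=E[q\,\partial_tg], \tag{9}$$
valid on $C_c^\infty$, extends to all $C^\infty$ functions $g$ of at most linear growth with $\partial_tg$ bounded. To see this, apply it to $g(\mathbf x)\chi(\mathbf x/n)$, where $\chi\in C_c^\infty$ equals $1$ on the unit ball. The term containing the derivative of $\chi$ is $O(E[q\,\mathbf 1\{\|\mathbf x\|\ge n\}])$, which tends to zero. Dominated convergence handles the other terms.

(i) Taking $g$ to depend only on $\mathbf z$ in (2) gives (L). Next take $g=\int_{-\infty}^th(s,\mathbf z)\,ds$ with $h\in C_c^\infty$, and symmetrize as in Lemma 2.6. This gives
$$E[q\,h(\mathbf x)]=\tfrac12E\Big[(t'-t)\int_t^{t'}h(s,\mathbf z)\,ds\Big]. \tag{10}$$
Each side integrates $h$ against a finite positive measure on $\mathbb R^d$. The two measures therefore coincide, and (10) holds for every Borel $h$ with $E[q|h(\mathbf x)|]<\infty$.

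Fix $\mathbf z$ and $\xi$, and put $y(s)=f(s,\mathbf z,\xi)$ and $h(s,\mathbf z)=\partial_u^2\ell(U(s),y(s))$. Let $\psi$ be as in Lemma 2.6. Given $a<b$, let $c>0$ be the minimum of $-\partial_y\partial_u\ell$ on the compact set $U([a,b])\times[y(a),y(b)]$. Take a partition $a=s_0<\dots<s_n=b$. Changing first the prediction and then the label, we get
$$\psi(s_{k+1})-\psi(s_k)\le w_i\int_{s_k}^{s_{k+1}}\partial_u^2\ell(U(s),y(s_k))\,ds-c\,\big(y(s_{k+1})-y(s_k)\big).$$
Sum over $k$ and let the mesh tend to zero. The monotone function $y(\cdot)$ is continuous outside a countable set, so bounded convergence gives
$$\psi(b)-\psi(a)\le w_i\int_a^bh(s,\mathbf z)\,ds-c\,\big(y(b)-y(a)\big).$$
Consequently,
$$(t'-t)(\psi(t')-\psi(t))\le w_i\,(t'-t)\int_t^{t'}h(s,\mathbf z)\,ds,$$
with strict inequality on $\{y\ne y'\}$.

Take expectations. The left side has mean zero by (5). To the right side apply (10) conditionally on $\xi$, which is allowed because $E[q\,|\partial_u^2\ell(U(t),y)|]<\infty$ in a smooth problem. We obtain
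$$0<w_i\,E[q\,\partial_u^2\ell(U(t),y)]=w_i\operatorname{tr}\big(\mathbf Q\nabla^2\mathcal E(\mathbf w)\big).$$
At a local minimum the Hessian is positive semidefinite, so the trace is nonnegative and $w_i>0$.

(ii) Consider the finite-dimensional linear space
$$\mathcal L=\big\{\big(E[g\hat{\mathbf x}],\;E[\partial_tg\;\hat{\mathbf x}\hat{\mathbf x}^T]\big):g\in C_c^\infty\big\}.$$
We claim that it contains a pair $(\mathbf 0,\mathbf H)$ with $\mathbf H$ positive definite.

If not, the subspace $\{\mathbf H:(\mathbf 0,\mathbf H)\in\mathcal L\}$ misses the open cone of positive definite matrices. By separation, some nonzero positive semidefinite $\mathbf Q$ has $\operatorname{tr}(\mathbf Q\mathbf H)=0$ on this subspace. On $\mathcal L$, the functional $\operatorname{tr}(\mathbf Q\mathbf H)$ is then a linear function of the first component. That is, (9) holds for some $\mathbf v$.

Taking $g=t$ gives $E[(\mathbf v^T\hat{\mathbf x})t]=Eq>0$, so $\mathbf v\ne\mathbf 0$. Taking $g=\mathbf v^T\hat{\mathbf x}$ gives $0<E(\mathbf v^T\hat{\mathbf x})^2=v_iEq$, so $v_i>0$. Dividing (9) by $v_i$ yields (P). This contradiction proves the claim.

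Let $g$ produce such a pair, and put $\phi(\mathbf z,u)=\int_u^\infty g(-s,\mathbf z)\,ds$. Then
$$\nabla F_\phi(-\mathbf e_i)=-E[g\hat{\mathbf x}]=\mathbf 0,\qquad\nabla^2F_\phi(-\mathbf e_i)=\mathbf H .$$
So there is a closed ball centered at $-\mathbf e_i$ and contained in $\{w_i<0\}$, on whose boundary $F_\phi\ge F_\phi(-\mathbf e_i)+\gamma$ for some $\gamma>0$. Apply Lemma 2.8 with $\epsilon=\gamma/3$. The resulting error attains its minimum over the ball at an interior point. ■

Gaussian inputs satisfy (P), while uniform inputs on a cube do not (Appendix A). Independence therefore protects global minima but does not always protect local ones.

## 3 The Linear Fit on a Finite Sample

Let $\mathbf w^*$ be computed from $N$ independent copies of $(\mathbf x,y)$. Throughout this section, $\inf\mathcal E$ is finite and the label is monotonic in each $x_i$, $i\in I$, with direction $m_i$.

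### 3.1 Convergence of the Signs

**Corollary 3.1** *Consider a smooth problem covered by Theorem 2.1(i) or Theorem 2.10(i), in which every $x_i$, $i\in I$, is relevant. Suppose that $\{\mathcal E\le\inf\mathcal E+\delta\}$ is bounded for some $\delta>0$. If $\mathcal E(\mathbf w^*)\to\inf\mathcal E$ in probability, then*
$$P[m_iw_i^*>0\text{ for all }i\in I]\to1.$$

*Proof:* The closed set $\bigcup_{i\in I}\{m_iw_i\le0\}$ contains no minimizer. By continuity and compactness, the infimum of $\mathcal E$ on this set is strictly larger than $\inf\mathcal E$. ■

### 3.2 Sample Complexity

Under (R) we can say how accurate the fit must be. Let
$$\Delta_i=\inf_{w_i=0}\mathcal E(\mathbf w)-\inf_{\mathbf w}\mathcal E(\mathbf w)$$
be the cost of deleting $x_i$ from the linear model.

**Theorem 3.2 (Approximate fits.)** *Suppose that $i\in I$ satisfies (R), or that it satisfies (L) and the problem is convex. Then every $\mathbf w$ with $\mathcal E(\mathbf w)<\inf\mathcal E+\Delta_i$ has $m_iw_i>0$. If (R) fails, this conclusion is false in some problem whose label is strictly increasing in $x_i$.*

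*Proof:* Let $w_i<0$. Lemma 2.4 with $A=0$, or (8) in the convex case, shows that $\mathcal E(\mathbf w)\ge\inf_{v_i=0}\mathcal E(\mathbf v)$. The same bound is trivial when $w_i=0$. This proves the first claim.

If (R) fails, apply Lemma 2.7 to $V=\{w_i=0\}$. Its first alternative would give (R), so the second holds. Lemma 2.8 then gives a problem with $\mathcal E(-\mathbf e_i)<\inf_V\mathcal E$. ■

Thus, under (R), a linear predictor has the correct sign on $x_i$ as soon as it beats all the linear predictors that ignore $x_i$. This holds however the predictor was trained or regularized.

**Corollary 3.3** *Consider the classification error with $\pm1$ labels. Suppose that every $i\in I$ satisfies (R) and that $\Delta=\min_{i\in I}\Delta_i>0$. There is a universal constant $K$ such that, for $0<\eta<1$ and*
$$N\ge K\,\frac{d+\log(1/\eta)}{\Delta^2},$$
*the following holds with probability at least $1-\eta$. Every linear classifier whose training error is within $\Delta/2$ of the minimum has $m_iw_i>0$ for all $i\in I$.*

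*Proof:* For a class of VC dimension $D$, a sample of size $O((D+\log(1/\eta))/\epsilon^2)$ makes all training errors $\epsilon$-close to the true errors with probability at least $1-\eta$ [2, Chapter 4]. Halfspaces have $D=d+1$. With $\epsilon=\Delta/5$, the classifiers in question have error at most $\inf\mathcal E+9\Delta/10$. Now apply Theorem 3.2. ■

## 4 Conclusion

Reading monotonicity directions from a linear fit does not require least squares, or even a convex loss. It works for every submodular loss exactly when the variable in question is conditionally symmetric about an affine function of the others, or follows a random-coefficient linear model in them. Convex losses need only a linear conditional mean. Correctness at all local minima needs the Stein identity (2).

Our converses leave two questions open.

**Question 1** *Suppose that labels are required to be monotonic in every variable. Theorem 2.1 shows that (S) or (R) is still necessary for finitely supported inputs. What is the exact condition for inputs with a density?*

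**Question 2** *What is the exact condition for the classification error alone? By Theorem 2.1, (S) or (R) is sufficient. By Proposition 2.9, (L) is not.*

## A Some Input Distributions

The conditions listed below hold for every index. Each condition is preserved when independent variables are appended, so independent blocks of different types may be combined. The variables $G_0,\dots,G_d$ are independent gamma variables with a common scale. We use the fact that the sum of such variables is independent of their proportions.

| Inputs | Conditions | Reason |
|---|---|---|
| Independent | (R) | Take $\mathbf C=(t',0,\dots,0)$. |
| Mahalanobis | (S) | Complete the square in $t$ in the quadratic form. |
| Gaussian | (S), (R), (P) | The residual $t-\mathbf b^T\hat{\mathbf z}$ is Gaussian and independent of $\mathbf z$. Take $q$ equal to its variance. |
| Student, with density $p\propto(\nu+\mathbf x^T\boldsymbol\Theta\mathbf x)^{-(\nu+d)/2}$, $\nu>2$ | (S), (P) | With $q=\frac{\nu+\mathbf x^T\boldsymbol\Theta\mathbf x}{(\nu+d-2)\Theta_{ii}}$, we have $\partial_t(qp)=-p\,(\boldsymbol\Theta\mathbf x)_i/\Theta_{ii}$. |
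| Dirichlet, $x_j=G_j/\sum_kG_k$ | (R) | $t=\frac{G_i}{G_0+G_i}\,(1-\sum_jz_j)$, and the fraction is independent of $\mathbf z$. |
| Inverted Dirichlet, $x_j=G_j/G_0$ | (R) | $t=\frac{G_i}{\sum_{k\ne i}G_k}\,(1+\sum_jz_j)$, and the fraction is independent of $\mathbf z$. |
| First $d$ partial sums of $d+1$ exchangeable increments with a fixed total | (S) | Swapping increments $i$ and $i+1$ reflects $x_i$ about the mean of its two neighbors. |
| $d$ of the $d+1$ counts of a multinomial with $n$ trials | (L) | $E[t\mid\mathbf z]=\frac{p_i}{p_0+p_i}(n-\sum_jz_j)$. |
| Uniform on $[-1,1]^d$ | (S), (R), not (P) | Equation (10) would force the polynomial $q$ to equal $(1-t^2)/2$, which takes negative values. |
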